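\documentclass[11pt]{article}

\usepackage{enumerate}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\slack}{\mathrm{sl}}
\newcommand{\Discard}{\texttt{discard}}
\newcommand{\Jump}{\texttt{jump}}
\newcommand{\Spend}{\texttt{spend}}

\title{Equilibrium Prices are PSPACE-Hard to Compute\\[.2cm] in Multi-Buyer Sequential Auctions (even when they decline)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a full information sequential auction, identical items are sold one at a time to buyers whose valuations are commonly known.
The standard prediction is the subgame perfect equilibrium given by the dropout bids, that is, by the iterative deletion of weakly dominated strategies.
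Backward induction finds it in polynomial time for any fixed number of buyers.
We prove that, when the number of buyers is part of the input, it is PSPACE-hard to compute the first price or the first winner at this equilibrium,
to decide whether prices fall or stay constant, or to approximate the revenue within any factor.
This holds for every tie-breaking rule, and the decision problems are PSPACE-complete for every rule computable in polynomial time.
In the hard auctions the marginal values are weakly decreasing, polynomially bounded integers,
all buyers but one want only two items, and prices weakly decline in every subgame.
The bound of two items is best possible. If all buyers but one want a single item, we show that prices always weakly decline
and that the price in each subgame is given by an explicit formula.
\end{abstract}

\section{Introduction}\label{sec:intro}
Selling identical lots one after another is among the simplest ways to run a market, yet the resulting prices are poorly understood.
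Ashenfelter~\cite{Ash89} reported that they tend to fall during a sale, in breach of the law of one price, and this
{\em declining price anomaly} has since been documented for many goods.
Gale and Stegeman~\cite{GS01} showed that strategy alone can produce it: with two buyers and full information, the iterative deletion of
weakly dominated strategies selects an essentially unique equilibrium, along which prices never rise.
Much more is now known about two buyers. Ahunbay and Vetta~\cite{AV20} determined the price of anarchy, and
Ahunbay, Lucier and Vetta~\cite{ALV20} characterized the equilibria without overbidding in terms of a greedy bidding strategy.

No comparable description is available for more buyers. Paes Leme, Syrgkanis and Tardos~\cite{PST12} showed that an equilibrium can still be
selected, round by round, by an ascending price mechanism. Narayan, Prebet and Vetta~\cite{NPV19} studied this equilibrium for identical items.
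They proved that for every tie-breaking rule there is a three-buyer auction in which the price rises, although rises were very rare in their experiments.
They offered the loss of monotonicity as one reason why multi-buyer auctions have resisted analysis.
They also noted that their experiments were limited by the exponential size of the extensive form.

This leaves a basic question. Is there a usable description of multi-buyer equilibrium prices, at least in the usual case where they decline?
There are reasons to hope so. With weakly decreasing marginal values the input is one sorted list for each buyer, and the efficient allocation,
the Walrasian prices and the Vickrey payments are all found by merging the lists.
Moreover, Rodriguez~\cite{Rod09} has described outcomes with declining prices in which one buyer simply acts as a monopsonist against the residual supply.

Known hardness results do not settle the matter. Those for Bayesian auctions, such as \cite{CP14,FGHLP23,CP23}, rely on private information.
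Subgame perfect equilibria are PSPACE-hard to compute in sequential scheduling and congestion games~\cite{PST12b},
in round-robin allocation~\cite{GHT26} and in sequential voting with restricted ballots~\cite{Elk26}.
In those games, however, the players move in a prescribed order and choose between distinguishable objects.
In our setting the items have no identities, every buyer may bid in every round, and a buyer values nothing but the number of items it wins.
We are aware of no earlier hardness result for this model.

\subsection{Results and Overview of the Paper}
We show that no efficiently computable description exists unless $\mathrm{P}=\mathrm{PSPACE}$.
We work with the equilibria of \cite{PST12,NPV19}, which we call {\em dropout equilibria} and review in Section~\ref{sec:model}.
Ties may be broken in any way that depends upon the valuations and the current allocation, and the number of buyers is part of the input.

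Our main result, Theorem~\ref{thm:main}, turns a quantified Boolean formula into an auction with one large buyer and many small buyers, each of whom wants two items.
All marginal values are weakly decreasing, and both the values and the number of items are polynomially bounded.
If the formula is true then, in every dropout equilibrium, all the small buyers are served and every item after the first is free.
If it is false then, in every dropout equilibrium, the large buyer wins every item at a positive price.
With one more item for sale, the truth of the formula instead determines whether the price is constant or falls.
Prices weakly decline in every subgame of these auctions. Thus multi-buyer auctions remain intractable even when non-monotonic prices are ruled out.

The proof has three parts. In Section~\ref{sec:exclusion} we solve, at every node, a class of auctions in which the large buyer must choose between
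excluding the small buyers and letting them all be served. In Section~\ref{sec:machine} we show that small changes to the valuations make this choice
carry out a prescribed list of instructions. In Section~\ref{sec:formula} we write a list that evaluates a formula.

Finally, in Section~\ref{sec:unit} we show that small buyers who want two items are needed for this result. If the small buyers have unit demand then, for any number of buyers,
prices weakly decline and the price at each node is given by a monopsony formula in the spirit of \cite{Rod09,ALV20}.

\section{The Sequential Auction Model}\label{sec:model}
There are $T$ identical items, sold one per round, and buyers $0,1,\dots,n$, where $n\ge1$.
Buyer~$i$ has a marginal value $v_i(k)\ge 0$ for a $k$th item and a value $V_i(k)=\sum_{\ell\le k}v_i(\ell)$ for $k$ items.
The valuation is {\em concave} if the marginal values are weakly decreasing. An auction is specified by listing all of its marginal values.

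\subsection{The Extensive Form}
A {\em node} $x=(x_0,\dots,x_n)$ records how many items each buyer has won. If buyer~$i$ wins the next item then play moves to $x+\e_i$.
Suppose that a winner and a price have been assigned to every node at which items remain.
The {\em utility} $u_i(x)$ is the additional value that buyer~$i$ obtains along the resulting path from $x$, less its payments on that path. Put
\[
h_i(x)=v_i(x_i+1)+u_i(x+\e_i) \qquad\text{and}\qquad w_{i,j}(x)=h_i(x)-u_i(x+\e_j)\quad (j\ne i).
\]
We call $h_i$ the {\em stake} of buyer~$i$. The number $w_{i,j}$ is the most that buyer~$i$ would pay to take the item from buyer~$j$.

\subsection{Dropout Equilibria}
The winner and the price at $x$ are found by the ascending price mechanism of~\cite{PST12}, as presented in~\cite{NPV19}.
A price $p$ rises from zero. Buyer~$i$ stays in as long as $w_{i,j}>p$ for some other buyer~$j$ who is still in.
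Buyers leave one at a time, and the last to leave wins at the current price.
The price at which a buyer leaves is its {\em dropout bid}.
These bids form a subgame perfect equilibrium of the first-price auction and are the highest bids to survive the iterative deletion of
weakly dominated strategies~\cite{PST12}. They give the same winners and prices in the second-price auction; see~\cite{NPV19} for their justification there.

When several buyers wish to leave together, a {\em tie-breaking rule} chooses who leaves next. We allow the rule to depend arbitrarily upon the auction,
the node and the numbers $w_{i,j}$. This includes every rule considered in~\cite{NPV19}.
A {\em dropout equilibrium} is the result of applying the mechanism, with some rule, from the last round backwards.
Our analysis uses only the following properties.

\begin{lemma}\label{lem:basic}
Suppose that buyer~$i$ wins at price $p$ at some node of a dropout equilibrium. Then:
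\begin{enumerate}
\item[(E1)] $w_{j,i}\le p$ for every $j\neq i$.
\item[(E2)] If $p>0$, there is a set $C\ni i$ such that each $j\in C$ has $w_{j,k}\ge p$ for some other $k\in C$.
\end{enumerate}
Moreover, all utilities are non-negative, and so every member of $C$ has a stake of at least $p$.
\end{lemma}
\begin{proof}
Buyer~$j$ left at a price of at most $p$ while buyer~$i$ was still in, which gives (E1).
For (E2), let $C$ be the set of buyers with dropout bid $p$. These are exactly the buyers who are in at all prices just below $p$.
Non-negativity follows by backward induction: a winner at a positive price has utility $h_i-p\ge u_i(x+\e_k)$ for some $k$, by (E2).
Hence $w_{j,k}\le h_j$ for all $j$ and $k$.
\end{proof}

The {\em remaining value} of a buyer is the sum of the marginal values it has not yet collected. It bounds both the buyer's utility and its stake.
A buyer with remaining value zero is {\em satiated}. Satiated buyers stay in the auction and could, in principle, win items at price zero.

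\section{Auctions with One Large Buyer}\label{sec:exclusion}
We call Buyer~$0$ the {\em large buyer} and the members of $J=\{1,\dots,n\}$ the {\em small buyers}.
In Section~\ref{sec:formula} we complete the proof of the following result.

\begin{theorem}\label{thm:main}
Given a quantified Boolean formula $\Phi$, one can construct in polynomial time two sequential auctions $\mathcal A$ and $\mathcal A'$ and a positive integer $U$
with the following properties. In both auctions the valuations are concave, the marginal values are integers bounded by a polynomial in the size of $\Phi$,
and each small buyer has a positive marginal value for exactly two items. In every dropout equilibrium:
\begin{enumerate}[(i)]
\item If $\Phi$ is true then, in $\mathcal A$, a small buyer wins the first item at a price of at most $2U$, all later prices are zero, and each small buyer wins two items.
If $\Phi$ is false then Buyer~$0$ wins every item, each at a price of at least $U$.
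\item If $\Phi$ is true then every price in $\mathcal A'$ is zero. If $\Phi$ is false then the first price exceeds the last by at least $U/4$.
\item Prices weakly decline along the equilibrium path of every subgame of either auction.
\end{enumerate}
\end{theorem}

In this section we solve the class of auctions to which $\mathcal A$ and $\mathcal A'$ belong. Until the end of Section~\ref{sec:formula} we measure money in units of $U$.

\subsection{Exclusion Auctions}
An auction is an {\em exclusion auction} if, for some $\gamma\ge 0$, the following two conditions hold. First, each small buyer~$j$ has
\[
1-\gamma\le v_j(2)\le 1\le v_j(1)\le 1+\gamma,\qquad v_j(1)+v_j(2)\le 2,\qquad v_j(k)=0\ \text{ for } k\ge3 .
\]
Second, the large buyer is concave and each of its marginal values is at least
\[
W=10(n+1)\big(3n\gamma\, v_0(1)+2\big).
\]
Note that this forces $\gamma<1/60$. The large buyer can easily outbid the small buyers, but to exclude them it must do so in every round.
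If enough rounds remain, it is cheaper to let them be served.

\medskip
\noindent{\tt Example:} Take one small buyer with marginal values $\{1,1\}$ and a large buyer who values every item at $40.5$.
Let $t$ items remain. Suppose the small buyer already has one item. Exclusion is then worth $40.5$ and costs $1$ per round, so the large buyer wins everything if $t\le 40$.
At $t=41$ it bids only $0.5$, and for $t\ge42$ all items are free.
Now suppose the small buyer has nothing, so that exclusion is worth $81$. The small buyer's stake is $1$ for $t\le 41$, is $1.5$ for $t=42$, and is $2$ for $t\ge 43$,
since by then one win brings a second item for free. The large buyer therefore wins everything if $t\le 61$. At $t=62$ it bids $0.5$, and for $t\ge 63$ all items are free.
\medskip

To describe the general case, we write a node as $(y,t)$. Here $y$ is the vector of holdings of the small buyers and $t$ is the number of items remaining.
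Thus the large buyer holds $x_0=T-|y|-t$ items, where $|y|=\sum_j y_j$.
It is convenient to admit all $y\in\mathbb Z_{\ge0}^J$ and all $t\ge 0$. So we set $V_0(k)=k\,v_0(1)$ for $k<0$ and extend the given equilibrium to the nodes with $x_0<0$,
using the ascending price mechanism with any rule. This has no effect upon the original nodes.

Let $S(y)=\{j: y_j=0\}$, and let $R(y)=\sum_j\max(2-y_j,0)$ be the remaining demand of the small buyers. The value of excluding them is
\[
F(y)=V_0(T-|y|)-V_0(T-|y|-R(y)).
\]
For $t\geq 1$ let $P(y,t)=\max_{j\in J}h_j(y,t)$ be the highest stake of a small buyer, so that $P(y,t)\le 2$. Define
\[
G(y,t)=F(y)-\sum_{s=1}^tP(y,s)\qquad\text{and}\qquad \tau(y)=\min\{t\ge 0: G(y,t)\le 0\}.
\]
We call $\tau(y)$ the {\em threshold} of $y$. If $R(y)=0$ then $\tau(y)=0$. If $R(y)\ge1$ then $P(y,t)\ge 1-\gamma$, so $\tau(y)$ is finite and positive.
In that case the {\em toll} of $y$ is $G(y,\tau(y)-1)$, which lies in $(0,P(y,\tau(y))]$.
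A node is {\em free} if all prices on its equilibrium path are zero and each small buyer wins exactly its remaining demand.

\subsection{The Structure of Equilibria}

\begin{lemma}\label{lem:threshold}
Take any dropout equilibrium of an exclusion auction. If $R(y)=0$ then every node $(y,t)$ is free. If $R(y)\ge 1$ then:
\begin{enumerate}[(a)]
\item For $1\le t<\tau(y)$, Buyer~$0$ wins at $(y,t)$ at price $P(y,t)$. Hence it wins all the remaining items.
\item For $t=\tau(y)$, the price is the toll. Either the winner is a small buyer whose remaining value is at least the toll, and the next node is free;
or the winner is Buyer~$0$, and the toll equals $P(y,t)$.
\item For $t>\tau(y)$, the node $(y,t)$ is free.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g(y,t)=V_0(x_0)+u_0(y,t)-V_0(T-|y|-R(y))$. Then $g(y,0)=F(y)$, and $g=0$ at a free node.
If Buyer~$0$ wins at price $p$ then $g(y,t)=g(y,t-1)-p$. If an unsatiated small buyer~$j$ wins then $g(y,t)=g(y+\e_j,t-1)$.
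So wherever the lemma has been established we have $g=\max(G,0)$. Also, at the node $(y,t)$,
\begin{equation}\label{eq:w0}
w_{0,j}=g(y,t-1)-g(y+\e_j,t-1)\quad\text{if $j$ is unsatiated},
\end{equation}
and $w_{0,j}$ exceeds the right-hand side by at least $W$ if $j$ is satiated.

We shall compare $\tau$ with an estimate $\varphi$. If $S(y)=\emptyset$, put $\varphi(y)=F(y)$ and $\hat G(y,t)=F(y)-t$. Otherwise take any $j\in S(y)$ and put
\[
\varphi(y)=\tfrac12\big(F(y)+\varphi(y+\e_j)\big),\qquad \hat G(y,t)=F(y)-t-\max\big(t-\varphi(y+\e_j),0\big).
\]
These depend only upon $|y|$, $R(y)$ and $|S(y)|$, so the choice of $j$ is immaterial.
For each unsatiated~$j$ we have $F(y)-F(y+\e_j)\ge W$. By induction on $|S(y)|$ it follows that $0\le\varphi\le F$ and that $\varphi(y)-\varphi(y+\e_j)\ge W/2$.
The function $\hat G(y,\cdot)$ has slopes in $\{-1,-2\}$ and vanishes at $\varphi(y)$. For $t\le\varphi(y)$ it equals $\min\{F(y)-t,\ 2\varphi(y)-2t\}$. Consequently, for unsatiated~$j$,
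\begin{equation}\label{eq:model-gap}
\hat G(y,t)-\hat G(y+\e_j,t)\ge W\qquad\text{for } t\le \varphi(y+\e_j).
\end{equation}

Put $Z=3n\,v_0(1)$, $E_0=\gamma Z+2$ and $E=(n+1)E_0=W/10$. We prove the lemma, together with the bound
\begin{equation}\label{eq:estimate}
|\tau(y)-\varphi(y)|\le (|S(y)|+1)E_0+1,
\end{equation}
by induction on $R(y)$. If $R(y)=0$ then $\tau(y)=\varphi(y)=0$ and every small buyer has stake zero, so the price is zero by (E2).
By induction on $t$ we have $w_{0,j}\ge W$ for all $j$, so Buyer~$0$ wins by (E1). Now let $R(y)\ge 1$.

\smallskip\noindent{\em Step 1: the thresholds are well separated.}
A buyer with one item has stake $v_j(2)$. For $j\in S(y)$ the induction hypothesis gives
\begin{equation}\label{eq:stakes}
h_j(y,t)=v_j(1)\ \text{ if } t-1<\tau(y+\e_j),\qquad h_j(y,t)=v_j(1)+v_j(2)\ \text{ if } t-1>\tau(y+\e_j),
\end{equation}
and $h_j(y,t)$ lies between these values if $t-1=\tau(y+\e_j)$.
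Let $\tau^*=\min_{j\in S(y)}\tau(y+\e_j)$, which is infinite if $S(y)=\emptyset$.
Then $P(y,t)$ is within $\gamma$ of $1$ for $t\le\tau^*$, lies in $[1,2]$ for $t=\tau^*+1$, and is within $\gamma$ of $2$ for larger $t$.
Applying (\ref{eq:estimate}) to the vectors $y+\e_j$ with $j\in S(y)$, we obtain
\begin{equation}\label{eq:approx}
|G(y,t)-\hat G(y,t)|\ \le\ \gamma Z+1+\big(|S(y)|E_0+1\big)\ =\ (|S(y)|+1)E_0\qquad\text{for } t\le Z .
\end{equation}
Since $\varphi(y)+E+1\le 2n\,v_0(1)+W\le Z$, this proves (\ref{eq:estimate}) for $y$. We deduce that, for each unsatiated~$j$,
\begin{equation}\label{eq:sep}
\tau(y)\ge\tau(y+\e_j)+2,\qquad\text{and}\qquad G(y,t)-G(y+\e_j,t)>2\ \text{ for } 0\le t<\tau(y+\e_j).
\end{equation}
The first claim holds because $W/2-2E-2\ge2$. For the second, note that $t\le\varphi(y+\e_j)+E$.
By (\ref{eq:model-gap}) and the bounds on the slopes, the two values of $\hat G$ differ by at least $W-E$.
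By (\ref{eq:approx}), the two values of $G$ then differ by at least $W-3E>2$.

\smallskip
We now prove (a)--(c) by induction on $t\ge1$, simultaneously for all $y$ with the given value of $R(y)$. Let $p$ be the price at $(y,t)$.

\smallskip\noindent{\em Step 2: satiated buyers play no role.}
A satiated buyer~$k$ has stake zero, so it is never in the set $C$ of (E2). Suppose it wins at price zero.
If $t-1<\tau(y+\e_k)$ then all small buyers have utility zero at the next node, so any unsatiated small buyer~$j$ has $w_{j,k}=h_j>0$.
Otherwise $g=0$ at the next node, and $w_{0,k}\ge W$. Both cases contradict (E1).

\smallskip\noindent{\em Step 3: the case $t<\tau(y)$.}
Any set $C$ as in (E2) contains a small buyer, so $p\le P(y,t)$. Let $j$ be unsatiated.
If $t-1\ge\tau(y+\e_j)$ then $w_{0,j}=G(y,t-1)>P(y,t)$ by (\ref{eq:w0}). Otherwise $w_{0,j}>2\ge P(y,t)$ by (\ref{eq:sep}).
So, by (E1), the winner is Buyer~$0$. The small buyers have utility zero at $(y,t-1)$. Hence $w_{j,0}=h_j$ for all $j\in J$, and (E1) gives $p=P(y,t)$.

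\smallskip\noindent{\em Step 4: the case $t\ge\tau(y)$.}
By (\ref{eq:sep}), the node $(y+\e_j,t-1)$ is free for every unsatiated~$j$.
Thus each small buyer's stake is its remaining value, $w_{j,k}=0$ for unsatiated small buyers $j$ and $k$, and $w_{0,j}=g(y,t-1)$ for unsatiated~$j$.
It follows that any set $C$ as in (E2) contains Buyer~$0$, and so $p\le g(y,t-1)$.

Suppose $t=\tau(y)$. Then $g(y,t-1)$ is the toll. If a small buyer wins, (E1) shows that $p$ is at least the toll, and hence equal to it.
The winner's stake is at least $p$ by Lemma~\ref{lem:basic}.
If Buyer~$0$ wins then $p\ge P(y,t)$, as in Step~3. The toll is at most $P(y,t)$, so all three numbers are equal. This proves (b).

Suppose $t>\tau(y)$. Then $p=0$. If a small buyer wins, the next node is free.
If Buyer~$0$ wins then, by (E1), each small buyer's utility at $(y,t-1)$ is its entire remaining value.
By (b) this is impossible when $t-1=\tau(y)$. So $t-1>\tau(y)$ and the next node is again free. This proves (c).
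\end{proof}

\begin{corollary}\label{cor:decline}
In an exclusion auction, prices weakly decline in every subgame of every dropout equilibrium.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:threshold}, either all prices after the first are zero or the prices are $P(y,t),P(y,t-1),\dots,P(y,1)$.
By (\ref{eq:stakes}), this sequence is weakly decreasing.
\end{proof}

\section{A Programmable Auction}\label{sec:machine}
From now on we need only the vectors $y\in\{0,1\}^J$. We identify such a vector with the set $S=S(y)$ and write $\tau(S)$, $P(S,t)$ and $G(S,t)$.
By Lemma~\ref{lem:threshold}, the threshold of $S$ depends upon the thresholds of the sets $S-j$ through the stakes of the buyers $j\in S$.
We will use this recursion to compute.

The idea is to give each set a {\em nominal} threshold and to store one bit in whether the large buyer gives way on time.
The nominal threshold depends upon the size of the set and upon the highest first marginal value in it.
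For each size we single out one such value. Sets with that value can be on time only by a tiny margin, which we choose, and so they test the stakes of their members very finely.
All other sets have a comfortable margin and merely pass a bit along.
The tie-breaking rule decides who pays a toll and thereby disturbs some stakes, so the tests must be insensitive to it.

\subsection{The Valuations}\label{sec:valuations}
Let $n\ge1000$ and put
\[
\sigma=\frac1{2n^2},\qquad L=n^5,\qquad Q=n^{10},\qquad M=n^{12},\qquad \eps=M^{-12},\qquad \eta_k=\frac{k+\sigma k^2/L}{Q}\quad(0\le k\le n).
\]
The numbers $\eta_k$ increase with $k$ and are at most $2n/Q$. The auction is determined by the following data.
\begin{itemize}
\item Each small buyer~$j$ has a {\em rank} $\kappa_j\in\{0,\dots,n-1\}$ and an integer {\em defect} $q_j\in[1,M^{10}]$. The positive ranks are distinct.
\item Each {\em row} $m\in\{1,\dots,n\}$ has an {\em address} $k_m\in\{1,\dots,n\}$ and a {\em tolerance} $B_m\in[0,M^{10}]$, which is a multiple of $\frac12$.
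Row $m$ will govern the sets of size $m$. A row with $k_m=n$ and $B_m=0$ is {\em blank}. Row~$1$ is always blank, and we also set $k_{n+1}=n$.
\end{itemize}
The small buyers have marginal values
\[
v_j(1)=1+\eta_{\kappa_j}\qquad\text{and}\qquad v_j(2)=1-\eta_{\kappa_j}-\eps q_j ,
\]
so buyer~$j$ values two items at $2-\eps q_j$.

Next we define the nominal thresholds. For $1\le m\le n+1$ let $\bar L_m=L+10m(4n-m)$.
Starting from $o_0=0$, choose $L_m\in\{\bar L_m,\bar L_m+1\}$ so that $o_m=(L_m+o_{m-1})/2$ is an integer. Then $1\le o_m\le 2L$ for $m\ge1$.
For $0\le m\le n$ and $0\le k\le n$ define the integers
\[
\theta_m=Q\,(L_{m+1}-2\sigma k_{m+1})\qquad\text{and}\qquad \nu(m,k)=\theta_m-k\,o_m .
\]
For $m\ge1$ put
\[
H(m,k)=\nu(m,k)-\nu(m-1,k)\qquad\text{and}\qquad A(m,k)=(1+\eta_k)\,\nu(m-1,k)+2H(m,k).
\]
Thus $A(m,k)$ is the cost of paying $1+\eta_k$ in $\nu(m-1,k)$ rounds and $2$ in a further $H(m,k)$ rounds.
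None of these numbers depends upon the tolerances. With $v^*=\max_jv_j(2)$, let
\[
F_0=v^*(\theta_0-1)+\eps\qquad\text{and}\qquad F_m=A(m,k_m)-\eps B_m\quad(1\le m\le n).
\]
For a number of items $T\ge 2n$, to be fixed later, the large buyer has marginal values
\[
v_0(k)=F_0/n\quad (k\le T-n)\qquad\text{and}\qquad v_0(T-n+m)=F_m-F_{m-1}\quad(1\le m\le n).
\]
The value of exclusion at a set $S$ of size $m$ is then $V_0(T-n+m)-V_0(T-2n)=F_m$. We call $\slack(m,k)=A(m,k)-F_m$ the {\em slack}.

\begin{lemma}\label{lem:numbers}
This is an exclusion auction with $\gamma=3n/Q$. For $1\le m\le n$ and $0\le k\le n$ we have $Q\le H(m,k)\le M$. Furthermore,
\[
\slack(m,k_m)=\eps B_m,\qquad\text{and}\qquad \sigma/2\le \slack(m,k)\le 2/3\quad\text{for } k\ne k_m .
\]
\end{lemma}
\begin{proof}
We write $a\pm b$ for a number within $b$ of $a$. We have $\theta_m/Q=\bar L_{m+1}\pm1$ and $\bar L_{m+1}-\bar L_m=10(4n-2m-1)$.
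Since $k|o_m-o_{m-1}|\le 2nL<Q$, it follows that $H(m,k)/Q=10(4n-2m-1)\pm3$. This gives the bounds on $H$.

Using $2o_m-o_{m-1}=L_m$, we find that
\begin{align*}
A(m,k)-(2\theta_m-\theta_{m-1})&=-kL_m+\Big(k+\frac{\sigma k^2}{L}\Big)(L_m-2\sigma k_m)-\eta_k\,k\,o_{m-1}\\
&=\sigma(k-k_m)^2-\sigma k_m^2+\sigma k^2\,\frac{L_m-2\sigma k_m-L}{L}-\eta_k\,k\,o_{m-1}.
\end{align*}
The last two terms have absolute values at most $41\sigma/n$ and $8\sigma/n$, which sum to less than $\sigma/8$.
Hence $\slack(m,k)=\eps B_m+\sigma(k-k_m)^2\pm\sigma/4$. This gives the bounds for $k\neq k_m$, and the case $k=k_m$ holds by definition.

The same identity shows that $F_m=2\theta_m-\theta_{m-1}\pm1$, so $F_m/Q=2\bar L_{m+1}-\bar L_m\pm4$ for $m\ge1$.
The small buyers satisfy the required inequalities with $\gamma=3n/Q$, and so $F_0/Q=\bar L_1\pm2$. Therefore
\[
\frac{F_0}{nQ}>80n,\qquad \frac{F_1-F_0}{Q}=20(4n-3)\pm6,\qquad \frac{F_m-F_{m-1}}{Q}=10(4n-2m-3)\pm8\quad(2\le m\le n).
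\]
Thus the large buyer is concave and its marginal values exceed $Q$. Finally, $F_0\le 2QL$ gives $W\le10(n+1)(18nL+2)<Q$.
\end{proof}

\subsection{Punctual Sets}
Fix any dropout equilibrium. The {\em rank} $\kappa(S)$ of a set is the highest rank of its members, with $\kappa(\emptyset)=0$.
If $\kappa(S)>0$ then the unique member of that rank is the {\em head} of $S$. The nominal threshold of $S$ is $\nu(S)=\nu(|S|,\kappa(S))$.
A non-empty set $S$ is {\em punctual} if a small buyer wins at the node $(S,\nu(S))$.

Let $S$ have size $m\ge1$ and rank $k$, and write $H=H(m,k)$. For $s\ge 1$, {\em step $s$} of $S$ is the node $(S,\nu(m-1,k)+s)$. So step $H$ is the node $(S,\nu(S))$.
Write the highest stake of a small buyer at step $s$ as $2-\eps\,\delta(s)$, and define the {\em deficit} of $S$ by
\[
D(S)=\sum_{s=1}^{H}\delta(s).
\]
Buyers outside $S$ have stakes of at most $1$, so the highest stake is always attained within $S$.

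\begin{lemma}\label{lem:punctual}
Let $S$ have size $m\ge1$ and rank $k$. Then $\nu(S)\le\tau(S)\le\nu(S)+2$ and
\begin{equation}\label{eq:deficit}
G(S,\nu(S))=\eps D(S)-\slack(m,k).
\end{equation}
If this number is negative then $S$ is punctual, and if it is positive then $S$ is not.
At the node $(S,\nu(S))$, each small buyer $j\notin S$ has utility $v_j(2)$ if $S$ is punctual and utility zero otherwise.
\end{lemma}
\begin{proof}
We have $P(\emptyset,t)=v^*$. So the empty set has threshold $\theta_0$, which equals $\nu(0,k)$ for every $k$, and it has toll $\eps$.
We proceed by induction on $m$. For each $j\in S$ we have $\tau(S-j)\ge\nu(S-j)\ge\nu(m-1,k)$.
By (\ref{eq:stakes}), $P(S,t)=1+\eta_k$ for all $t\le\nu(m-1,k)$. Summing the stakes up to $\nu(S)$ gives $A(m,k)-\eps D(S)$, which proves (\ref{eq:deficit}).
Similarly,
\[
G(S,\nu(S)-1)\ \ge\ F_m-(A(m,k)-2)\ \ge\ 4/3 ,
\]
and so $\tau(S)\ge\nu(S)$.

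For the upper bound, choose $j\in S$ with $\nu(S-j)=\nu(m-1,k)$. Any member other than the head will do, as will the only member when $m=1$.
Since $\tau(S-j)\le\nu(m-1,k)+2$, the stake of buyer~$j$ is $2-\eps q_j$ from step~$4$ onwards. It is at least $1$ in the first three steps.
Thus the highest stakes up to $\nu(S)+2$ sum to at least $A(m,k)+4-3-\eps(H+2)q_j$, which exceeds $F_m$.

If $G(S,\nu(S))>0$ then Buyer~$0$ wins at $(S,\nu(S))$, by Lemma~\ref{lem:threshold}(a).
If $G(S,\nu(S))<0$ then $\tau(S)=\nu(S)$ and the toll is less than the highest stake, so a small buyer wins, by Lemma~\ref{lem:threshold}(b).
If $S$ is punctual then $\tau(S)=\nu(S)$ and the toll is at least $4/3$. So the toll is paid by a member of $S$, and every small buyer outside $S$ receives its second item for free.
If $S$ is not punctual then Buyer~$0$ wins every remaining item.
\end{proof}

The bound $4/3$ is what protects the construction from the tie-breaking rule: at a punctual set, a buyer who already has one item can never be made to pay the toll.

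Every set $\{j\}$ is punctual. Indeed, the empty set has toll $\eps<v^*$, so $\delta(1)\le q_j+1$ and $\delta(s)=q_j$ for $s\ge2$.
Since row~$1$ is blank, we have $\eps D(\{j\})\le \eps(M^{11}+1)<\sigma/2\le\slack(1,\kappa_j)$.

Now let $S$ have size $m\ge2$ and rank $k$. For $j\in S$ put $s_j=1+(k-\kappa(S-j))\,o_{m-1}$.
A win for buyer~$j$ at step $s_j$ leads to the node $(S-j,\nu(S-j))$. We have $s_j=1$ unless $j$ is the head, and $2\le s_j\le H$ if $j$ is the head.
Lemmas~\ref{lem:threshold} and~\ref{lem:punctual} give three rules.
\begin{enumerate}
\item[(S1)] The stake of buyer~$j$ is at most $2-\eps q_j$ at every step.
\item[(S2)] If $S-j$ is punctual then this stake equals $2-\eps q_j$ at every step $s\ge s_j$.
\item[(S3)] This stake is only $v_j(1)$ at every step $s<s_j$, and also at step $s_j$ if $S-j$ is not punctual.
\end{enumerate}
Note that $v_j(1)\le1+\gamma<2-\eps M^{11}$. So a stake as in (S3) corresponds to a value of $\delta$ far above every defect and every tolerance.
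We call $j\in S$ a {\em move} of $S$ if $j$ is not the head and $S-j$ is punctual. By (S2) and (S3),
\begin{equation}\label{eq:first}
\delta(1)=\min\{q_j: j\text{ is a move of }S\}\ \text{ if $S$ has a move},\qquad \eps\,\delta(1)\ge1-\gamma\ \text{ otherwise}.
\end{equation}
Every slack is at most $2/3$, so a set of size at least two without a move is never punctual.

\begin{lemma}\label{lem:wait}
Let $S$ have size $m\ge 1$ and rank $k$. If $m\ge2$ and $k\neq k_m$ then $S$ is punctual if and only if it has a move.
If $k\notin\{k_1,\dots,k_m\}$ then $S$ is punctual.
\end{lemma}
\begin{proof}
If $j$ is a move then $\eps D(S)\le\eps Hq_j\le 1/M<\sigma/2$, by (S2). This proves the first claim. The second follows by induction on $m$.
\end{proof}

\subsection{Three Instructions}
We place an {\em instruction} in a row $m\ge3$ by choosing a buyer~$a$ of positive rank, setting $k_m=\kappa_a$, and choosing the tolerance as follows, where $H=H(m,k_m)$.
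We say the instruction is {\em addressed} to $a$.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Instruction & Parameter & Tolerance $B_m$\\ \hline\hline
$\Discard(a,j)$ & a small buyer $j$ & $Hq_j+1/2$\\ \hline
$\Jump(a,\omega)$ & a positive integer $\omega$ & $Hq_a+\omega\, o_{m-1}+1/2$\\ \hline
$\Spend(a,q)$ & a positive integer $q$ & $q+M^9/2$\\ \hline
\end{tabular}
\end{center}
In the next three lemmas, $S$ is a set of size $m$ with head $a$.
By Lemma~\ref{lem:punctual}, it is punctual if $D(S)<B_m$ and it is not punctual if $D(S)>B_m$.
The first instruction is a coarse test of the best move.

\begin{lemma}\label{lem:discard}
Let row $m$ contain $\Discard(a,j)$. If $S$ has a move of defect at most $q_j$ then $S$ is punctual.
Conversely, suppose that $S$ is punctual and that all defects in $S$ are at least some integer $q\le q_j$. Then $S$ has a move of defect at most $q+M(q_j-q)$.
\end{lemma}
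\begin{proof}
In the first case $D(S)\le Hq_j$, by (S2). In the second case $S$ has a move, so $\delta(1)$ is the least defect of a move, by (\ref{eq:first}).
By (S1) we have $\delta(1)+(H-1)q\le Hq_j+1/2$. Defects are integers and $H\le M$, so the claim follows.
\end{proof}

The second instruction reads two bits at once, and it is the only one that allows the head to change.
Let $j$ be a member of $S-a$ of least defect; we call it a {\em runner-up}. The {\em weight} of $S$ is
\[
(q_j-q_a)\cdot\big(\kappa(S)-\kappa(S-a)\big).
\]

\begin{lemma}\label{lem:jump}
Let row $m$ contain $\Jump(a,\omega)$, let $j$ be a runner-up of $S$, and suppose $q_j>q_a$.
If the weight of $S$ exceeds $\omega$ then $S$ is not punctual.
If the weight equals $\omega$ and $j$ is the only runner-up, then $S$ is punctual if and only if both $S-a$ and $S-j$ are punctual.
\end{lemma}
\begin{proof}
Let $\omega'$ be the weight. By (S1) and (S3), we have $\delta(s)\ge q_j$ for $s<s_a$ and $\delta(s)\ge q_a$ for $s\ge s_a$. Thus
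\[
D(S)\ \ge\ Hq_a+(s_a-1)(q_j-q_a)\ =\ Hq_a+\omega'o_{m-1},
\]
which proves the first claim. If $S-a$ and $S-j$ are punctual then equality holds, by (S2).
If $S-a$ is not punctual then $\delta(s_a)\ge q_j\ge q_a+1$. If $S-j$ is not punctual and $j$ is the only runner-up then $\delta(1)\ge q_j+1$.
In either of these cases the lower bound increases by one.
\end{proof}

The third instruction is a fine test of the best move. Here tie-breaking is a real obstacle, because a buyer with a small defect may have to pay a toll after winning at step~$2$.
We avoid the problem by ensuring that one such toll is negligible.

\begin{lemma}\label{lem:spend}
Let row $m$ contain $\Spend(a,q)$. If $S$ is punctual then it has a move of defect at most $q+M^9/2$.
Conversely, suppose that none of the rows $1,\dots,m-2$ is addressed to $a$ and that $S-a$ contains two buyers of defect at most $M^7$.
If $S$ has a move of defect at most $q$ then $S$ is punctual.
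\end{lemma}
\begin{proof}
The first claim follows from (\ref{eq:first}), since $\delta(1)\le D(S)\le B_m$.
For the second, let $j$ and $j'$ be the two buyers and put $S'=S-j$.
By Lemma~\ref{lem:wait} the set $S'-j'$ is punctual, so $D(S')\le M\cdot M^7$ by (S2).
Then (\ref{eq:deficit}) gives $G(S',\nu(S'))\le\eps M^8$.
So either $\tau(S')=\nu(S')$, or else $\tau(S')=\nu(S')+1$ and the toll of $S'$ is at most $\eps M^8$, which is less than the highest stake.
In both cases Lemma~\ref{lem:threshold} shows that buyer~$j$ has utility at least $v_j(2)-\eps M^8$ at $(S',\nu(S')+1)$, and utility $v_j(2)$ at $(S',t)$ for all larger $t$.
Hence, for the set $S$, we have $\delta(2)\le M^7+M^8$ and $\delta(s)\le M^7$ for $s\ge3$. As $\delta(1)\le q$, we conclude that $D(S)\le q+2M^8<B_m$.
\end{proof}

\section{Hardness under General Tie-Breaking Rules}\label{sec:formula}
Let $\Phi$ be a formula in which the variables $\xi_1,\dots,\xi_N$ are quantified in this order, each existentially or universally, followed by a conjunction of $r\ge1$ clauses.
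Deciding whether such a formula is true is PSPACE-complete~\cite{SM73}.

\subsection{Encoding a Formula}
We take $n=1000Nr$ small buyers, of three kinds.
\begin{itemize}
\item {\em Control buyers.} For each variable $\xi_i$ there are buyers $a_i$, $b_i$, $z_i$, and $c_{i,\ell}$, $d_{i,\ell}$ for $1\le\ell\le r$.
Their defects are $iM^6$ plus the following amounts.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$a_i$ & $z_i$ ($\xi_i$ existential) & $b_i$ & $z_i$ ($\xi_i$ universal) & $c_{i,\ell}$ & $d_{i,\ell}$\\ \hline
$0$ & $1$ & $2$ & $3$ & $M^2+\ell$ & $M^4+\ell$\\ \hline
\end{tabular}
\end{center}
Two further control buyers $a_{N+1}$ and $z_{N+1}$ have defects $(N+1)M^6$ and $(N+1)M^6+1$.
The defects of the control buyers are distinct and at most $M^7$.
\item {\em Clause buyers.} For each clause $\ell$ there are $N-1$ {\em good} buyers of defect $2\ell M^9$ and one {\em bad} buyer of defect $(2\ell+1)M^9$.
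\item {\em Fillers.} All the other small buyers have defect $(2r+2)M^9$.
\end{itemize}
The buyers
\[
a_1,\ b_1,\ c_{1,1},\dots,c_{1,r},\ d_{1,1},\dots,d_{1,r},\ \ a_2,\ b_2,\ \dots,\ d_{N,r},\ \ a_{N+1}
\]
have consecutive decreasing ranks in this order, ending with rank~$1$. Every other small buyer, including each $z_i$, has rank zero.

Let $q^{\tt true}_{i,\ell}$ equal $(2\ell+1)M^9$ if setting $\xi_i$ to true satisfies clause $\ell$, and $2\ell M^9$ otherwise. Define $q^{\tt false}_{i,\ell}$ in the same way.
Write $\Jump(a\to a')$ for $\Jump\big(a,(q_{a'}-q_a)(\kappa_a-\kappa_{a'})\big)$. For each $i=1,\dots,N$ in turn, the program has four blocks.
\begin{enumerate}[(1)]
\item If $\xi_i$ is existential: $\Discard(a_i,b_i)$; $\Jump(a_i,2)$.\\
If $\xi_i$ is universal: $\Jump(a_i,2)$; $\Jump(b_i,1)$. We call this last instruction a {\em fork}.
\item $r$ copies of $\Discard(b_i,c_{i,r})$; then $\Jump(b_i\to d_{i,1})$.
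\item $\Discard(c_{i,1},z_i)$.\\
For $\ell=1,\dots,r-1$: $\Spend(c_{i,\ell},q^{\tt true}_{i,\ell})$; $\Jump(c_{i,\ell}\to c_{i,\ell+1})$.\\
Then $r$ copies of $\Discard(c_{i,r},d_{i,r})$.\\
Then $\Spend(c_{i,r},q^{\tt true}_{i,r})$; $\Jump(c_{i,r}\to a_{i+1})$.
\item For $\ell=1,\dots,r$: $\Spend(d_{i,\ell},q^{\tt false}_{i,\ell})$; $\Jump(d_{i,\ell}\to d_{i,\ell+1})$, where $d_{i,r+1}$ means $a_{i+1}$.
\end{enumerate}
The program ends with $\Discard(a_{N+1},z_{N+1})$. It has $I=N(6r+4)+1$ instructions.
We place them, in order, in rows $n-1,n-2,\dots,n-I$ and leave all other rows blank.
Every tolerance is at most $M^{10}$, and there are more than $I$ fillers.
Observe that every \Jump{} other than a fork is the last instruction addressed to its buyer, and that every \Spend{} is immediately followed by such a \Jump{} addressed to the same buyer.

\subsection{Runs of the Program}
A {\em run} is a sequence of sets $J=S_n\supset S_{n-1}\supset\dots\supset S_{n-I-1}$ with $|S_m|=m$.
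The member of $S_m\setminus S_{m-1}$ is {\em deleted in row $m$}. Row $m$ is {\em executed} if it contains an instruction addressed to the head of $S_m$.
The run is {\em proper} if it deletes
\begin{itemize}
\item a buyer who is not a control buyer, in each row that is not executed and in each executed \Spend;
\item a control buyer other than $a$ of defect at most $q_j$, in each executed $\Discard(a,j)$;
\item either $b_i$ or $z_i$, in an executed fork $\Jump(b_i,1)$;
\item the head, in every other executed \Jump.
\end{itemize}
In block (1) a proper run deletes $a_i$ and exactly one of $b_i$ and $z_i$.
We say that it sets $\xi_i$ to true if it deletes $b_i$ there, and to false if it deletes $z_i$.
In the first case the head becomes $c_{i,1}$, and the run executes block (3) but not blocks (2) and (4).
In the second case the head becomes $b_i$, and the run executes blocks (2) and (4) but not block (3).
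Either way all control buyers with index $i$ are deleted and the head becomes $a_{i+1}$. We record three properties of proper runs.

\begin{enumerate}
\item[(P1)] {\em For each variable $\xi_i$ and clause $\ell$, exactly one \Spend{} is executed.
Its parameter is $(2\ell+1)M^9$ if the value given to $\xi_i$ satisfies the clause, and $2\ell M^9$ otherwise.}

\item[(P2)] {\em At each executed $\Jump(a,\omega)$, the set has a unique runner-up $j$, this is a control buyer with $q_j>q_a$, and the weight is $\omega$.}

For $\Jump(a\to a')$, the buyer $a'$ is both the runner-up and the next head.
At a fork the runner-up is $z_i$ and the next head is $c_{i,1}$, so the weight is $1\cdot1$.
For $\Jump(a_i,2)$ there are two cases. If $b_i$ is present then it is both the runner-up and the next head, so the weight is $2\cdot1$.
Otherwise $\xi_i$ is existential, the runner-up is $z_i$ and the next head is $c_{i,1}$, so the weight is $1\cdot2$.

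\item[(P3)] {\em At each executed $\Discard(a,j)$, the least defect $q$ in the set is at most $q_j$, and no small buyer has a defect in the interval $(q_j,\ q+M(q_j-q)]$.}

For $\Discard(c_{i,1},z_i)$ we have $q=q_j$, so the interval is empty. In the other cases $iM^6\le q\le q_j$, where $i$ is the index of $a$.
For $j=b_i$, $c_{i,r}$ and $d_{i,r}$, the upper end of the interval exceeds $iM^6$ by at most $2M$, $M(M^2+r)$ and $M(M^4+r)$.
These amounts are less than $M^2$, $M^4$ and $M^6$, respectively. For $j=z_{N+1}$ the upper end is less than $M^9$.
\end{enumerate}

\begin{lemma}\label{lem:formula}
In every dropout equilibrium, the set $J$ is punctual if and only if $\Phi$ is true.
\end{lemma}
\begin{proof}
Suppose $\Phi$ is true, and fix a winning strategy for the existential player.
Consider the proper runs that set the existential variables by this strategy, take either branch at each fork, and delete a filler in each row that is not executed.
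At an executed \Spend{} for clause $\ell$, these runs delete the bad buyer of the clause if it is present and the parameter is $(2\ell+1)M^9$.
Otherwise they delete a good buyer of the clause. The good buyers could run out only if all $N$ parameters for the clause were $2\ell M^9$.
By (P1) the clause would then be unsatisfied, which the strategy prevents.

We show by induction on $m$ that every set $S_m$ on every such run is punctual. The last set is punctual by Lemma~\ref{lem:wait}, since all the remaining rows are blank.
For a row that is not executed we apply Lemma~\ref{lem:wait}, and for a \Discard{} we apply Lemma~\ref{lem:discard}.
For a \Spend{} we apply Lemma~\ref{lem:spend}, with $a_{N+1}$ and $z_{N+1}$ as the two buyers.
For a \Jump{}, by (P2) and Lemma~\ref{lem:jump}, we need both $S_m-a$ and $S_m-j$ to be punctual, where $a$ is the head and $j$ is the runner-up.
At a fork both sets lie on runs under consideration. At any other \Jump{} the first set does.
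The second has head $a$, to which no later instruction is addressed, so it is punctual by Lemma~\ref{lem:wait}. Hence $J$ is punctual.

Conversely, suppose that $J$ is punctual but $\Phi$ is false, and fix a winning strategy for the universal player.
We construct a run $(S_m)$ of punctual sets together with a proper run $(S'_m)$.
We maintain that $S_m$ and $S'_m$ have the same head, and that every control buyer in $S_m$ is also in $S'_m$.
In executed \Discard{} and \Jump{} rows the two runs will delete the same buyer. In all other rows the proper run deletes a filler.
\begin{itemize}
\item If row $m$ is not executed, delete any move from $S_m$.
\item At $\Spend(a,q)$, delete a move of defect at most $q+M^9/2$. One exists by Lemma~\ref{lem:spend}.
\item At $\Discard(a,j)$, let $q$ be the least defect in $S'_m$. Control buyers have the smallest defects, so all defects in $S_m$ are at least $q$.
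By Lemma~\ref{lem:discard} and (P3), the set $S_m$ has a move of defect at most $q_j$. This is a control buyer other than $a$, and we delete it from both sets.
\item At $\Jump(a,\omega)$, each of the two factors in the weight of $S_m$ is at least the corresponding factor for $S'_m$.
By (P2), the latter factors are positive and have product $\omega$. Since $S_m$ is punctual, Lemma~\ref{lem:jump} forces equality in both factors.
So the two sets have the same unique runner-up~$j$, and $S_m-a$ and $S'_m-a$ have the same head.
By Lemma~\ref{lem:jump}, both $S_m-a$ and $S_m-j$ are punctual.
At a fork we delete $a=b_i$ or $j=z_i$, as the universal strategy dictates. Otherwise we delete $a$.
\end{itemize}
The proper run deletes every control buyer except $a_{N+1}$ in an executed \Discard{} or \Jump{} row. Therefore so does the run $(S_m)$, whose final head is $a_{N+1}$.
It follows that no control buyer is deleted at a \Spend.
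All other defects are multiples of $M^9$, so the buyer deleted at an executed $\Spend(a,q)$ is a clause buyer of defect at most $q$.

The universal strategy is winning, so the resulting assignment leaves some clause $\ell$ unsatisfied.
By (P1), there are $N\ell$ executed \Spend{} instructions with parameter at most $2\ell M^9$, namely those for clauses $1,\dots,\ell$.
But only $N\ell-1$ clause buyers have defect at most $2\ell M^9$. This is a contradiction.
\end{proof}

\subsection{The Complexity of Equilibrium Prices}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal A$ be the auction above with $T=\nu(J)$, and let $\mathcal A'$ be the auction with $T=\nu(J)+1$. In both cases $2n\le T\le 2n^{15}$.
Every marginal value is at most $2n^{15}$ and is a multiple of $1/U$, where $U=2nM^{12}$.
Multiplying by $U$ therefore gives polynomially bounded integers, and the auctions can be written out in polynomial time.
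We continue to quote prices before this scaling. Concavity follows from Lemma~\ref{lem:numbers}, and (iii) is Corollary~\ref{cor:decline}.

Suppose $\Phi$ is true. Then $J$ is punctual and $\tau(J)=\nu(J)$. By Lemma~\ref{lem:threshold}(b), a small buyer wins the first item of $\mathcal A$ at a price of at most $2$,
and the next node is free. By Lemma~\ref{lem:threshold}(c), the initial node of $\mathcal A'$ is free.

Suppose $\Phi$ is false. Then $J$ is not punctual and $\tau(J)\ge\nu(J)$. So Buyer~$0$ wins every item of $\mathcal A$, at the prices $P(J,t)\ge1$.
Now consider $\mathcal A'$. Row $n$ is blank, so $J$ has no move, by Lemma~\ref{lem:wait}. By (\ref{eq:deficit}) and (\ref{eq:first}),
\[
G(J,T-1)\ \ge\ 1-\gamma-2/3\ >\ 1/4 .
\]
Hence $\tau(J)\ge T$. If a small buyer wins the first item then it pays the toll $G(J,T-1)$, and the last price is zero.
If Buyer~$0$ wins it then the first price is $P(J,T)$ and the last is $P(J,1)\le1+\gamma$.
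For a filler~$j$, Lemma~\ref{lem:punctual} gives $\tau(J-j)\le\nu(J-j)+2<T-1$, and so $P(J,T)\ge2-\gamma$. In both cases the price falls by at least $1/4$.
\end{proof}

\begin{corollary}\label{cor:complete}
Consider sequential auctions with concave valuations, integer marginal values written in unary, and at most one buyer who wants more than two items.
For every tie-breaking rule, each of the following questions about the dropout equilibrium is PSPACE-hard.
\begin{enumerate}[(i)]
\item Does a given buyer win the first item?
\item Is the first price zero?
\item Do all the items sell at the same price?
\end{enumerate}
Each is PSPACE-complete if the rule is computable in polynomial time.
Moreover, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial time algorithm approximates the revenue of some dropout equilibrium within any multiplicative factor.
\end{corollary}
\begin{proof}
Hardness follows from Theorem~\ref{thm:main}, since PSPACE is closed under complement.
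For the last claim, note that in every dropout equilibrium of $\mathcal A'$ the revenue is zero if and only if $\Phi$ is true.
For membership, evaluate the utilities at a node by depth-first recursion. The depth is at most $T$.
Each level stores the utilities of the $n+1$ buyers at $n+1$ children, and these are integers between $0$ and $\max_iV_i(T)$.
Repeating this at each node of the equilibrium path gives all the winners and prices in polynomial space.
\end{proof}

In particular, unless $\mathrm{NP}=\mathrm{PSPACE}$, there are no short, efficiently checkable certificates for the auctions that obey the law of one price, nor for those that break it.

\section{Small Buyers with Unit Demand}\label{sec:unit}
We now show that the price is easy to compute if every small buyer wants at most one item. The large buyer may have any non-negative marginal values.

Take a node $x$ with $t$ items remaining. Let $s_1\ge s_2\ge\cdots$ be the remaining values of the small buyers, followed by infinitely many zeros.
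For $0\le\ell\le t$ put
\[
f(\ell)=V_0(x_0+t-\ell)-V_0(x_0)-(t-\ell)\,s_{\ell+1},\qquad\text{and let}\qquad \mu=\max_{0\le \ell\le t} f(\ell).
\]
So $f(\ell)$ is the profit of the large buyer if it gives up $\ell$ items and buys the rest at the highest value left unserved. For $t\ge 1$ put
\[
\lambda=\max_{0\le\ell<t}\big(f(\ell)+s_{\ell+1}\big)-\mu\qquad\text{and}\qquad \pi=\max(\lambda,s_{t+1}).
\]
These quantities are adapted from earlier work. The number $\mu$ is the profit of a monopsonist facing the residual supply, as in~\cite{Rod09},
and $\mu$ and $\lambda$ are analogues of the two-buyer greedy utility and threshold price of~\cite{ALV20}.

\begin{theorem}\label{thm:unit}
Suppose that every small buyer has unit demand. In every dropout equilibrium, at every node where items remain,
the price is $\pi$ and the large buyer has utility $\mu$. Moreover, prices weakly decline in every subgame.
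\end{theorem}
\begin{proof}
Number the small buyers so that buyer~$j$ has remaining value $s_j$. Let $\ell^*$ be the largest maximizer of $f$ and let $\alpha=s_{\ell^*+1}$.
If $\ell^*<t$ then $\pi=\lambda\ge\alpha$. If $\ell^*=t$ then $\mu=0$ and $\pi\ge\alpha$. Also $\pi\le s_1$.
We prove by induction on $t$ that $u_0(x)=\mu$, that the price $p$ at $x$ is $\pi$, and that every price on the path from $x$ is at least $\alpha$. The case $t=0$ is trivial.

A superscript $i$ will refer to the node $x+\e_i$. We have $v_0(x_0+1)+f^0(\ell)=f(\ell)+s_{\ell+1}$, so the stake of the large buyer is $\mu+\lambda$.
Evaluating this identity at the largest maximizer of $f^0$ gives $\lambda\le\alpha^0$.
For a small buyer~$j$ we have $s^j_\ell\ge s_{\ell+1}$, with equality when $\ell\ge j$. Hence $f^j(\ell-1)\le f(\ell)$ for $1\le\ell\le t$, with equality when $\ell\ge j$.
So $\mu^j\le\mu$ and
\[
w_{0,j}=\lambda+\mu-\mu^j\ \ge\ \lambda .
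\]
If $j\le\ell^*$ then $\mu^j=\mu$. If in addition $t\ge2$ then $\pi^j\le\pi$, because $s^j_t=s_{t+1}$ and $f^j(\ell-1)+s^j_\ell\le f(\ell)+s_{\ell+1}$ for $1\le \ell<t$.

Suppose $p>\pi$, and take the set $C$ of (E2). Each small buyer $j\in C$ has $s_j\ge p>\alpha$, so $j\le\ell^*$ and $w_{0,j}=\lambda<p$.
Thus $0\notin C$, and $C$ contains small buyers $j$ and $k$ with $w_{j,k}\ge p$. In particular, $t\ge \ell^*\ge2$.
At $x+\e_k$ buyer~$j$ has utility at least $s_j-\pi^k$, either as the winner or by (E1). So $w_{j,k}\le\pi^k\le\pi$, a contradiction. Hence $p\le\pi$.

By (E1), $p\ge s_k$ for each small buyer~$k$ who wins nothing on the path from $x$. Therefore $p\ge s_{t+1}$. There are now two cases.

Suppose a small buyer~$j$ wins. Then $p\ge w_{0,j}\ge\lambda$, so $p=\pi$.
Either $\pi=\lambda$ or $\mu=0$, and in both cases $u_0(x)=\mu^j=\mu$.
If $\ell-1$ is the largest maximizer of $f^j$ then $\ell$ maximizes $f$. So $\alpha^j=s^j_\ell\ge s_{\ell+1}\ge\alpha$, as required.

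Suppose the large buyer wins. All later prices are at least $\alpha^0$, so Buyer~$1$ has utility at most $s_1-\alpha^0$ at $x+\e_0$.
By (E1), $p\ge\alpha^0\ge\lambda$, so $p=\pi$. Then $u_0(x)=\mu+\lambda-\pi$.
If $\pi>\lambda$ then $\mu=0$ and this utility would be negative. So $\pi=\lambda$, $u_0(x)=\mu$ and $\alpha^0\ge p\ge\alpha$.
This completes the induction. It also shows that, once the large buyer has won an item at some price, no later price is lower.

Finally, let $p'$ be the price at the node after $x$ on the path. Suppose some small buyer wins an item after $x$, and let the first to do so be buyer~$k$, at price $q$.
Then $p'\le q$, by the preceding remark. If buyer~$k$ also won at $x$ then it is satiated and $q=0$. Otherwise (E1) at $x$ gives $q\le p$.
If no small buyer wins after $x$ then, by (E1), $p$ is at least the highest remaining value of a small buyer at the next node, and this is at least $p'$.
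\end{proof}

\section{Conclusion}
With one large buyer and small buyers who want one item each, the equilibrium price in a sequential auction is given by a monopsony formula.
When the small buyers want two items each, computing that price is PSPACE-hard, even with concave valuations and weakly declining prices, and however ties are broken.
Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial time method can replace the exponentially large extensive form.

Our results concern dropout equilibria. They make no claim about equilibria supported by dominated bids, or about the game in which overbidding is forbidden.
We have also not determined the complexity of deciding whether the price ever {\em rises}, since it never does in our auctions.

\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem{ALV20} M.~\c{S}.~Ahunbay, B.~Lucier and A.~Vetta. Two-buyer sequential multiunit auctions with no overbidding. arXiv:2006.03142, 2020.

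\bibitem{AV20} M.~\c{S}.~Ahunbay and A.~Vetta. The price of anarchy of two-buyer sequential multiunit auctions. arXiv:2007.10131, 2020.

\bibitem{Ash89} O.~Ashenfelter. How auctions work for wine and art. {\em Journal of Economic Perspectives}, 3(3):23--36, 1989.

\bibitem{CP14} Y.~Cai and C.~Papadimitriou. Simultaneous Bayesian auctions and computational complexity. In {\em Proceedings of EC}, 2014.

\bibitem{CP23} X.~Chen and B.~Peng. Complexity of equilibria in first-price auctions under general tie-breaking rules. arXiv:2303.16388, 2023.

\bibitem{Elk26} E.~Elkind. Subgame-perfect Nash equilibria of plurality voting with abstention: a PSPACE-completeness result for restricted ballots. arXiv:2609.24292, 2026.

\bibitem{FGHLP23} A.~Filos-Ratsikas, Y.~Giannakopoulos, A.~Hollender, P.~Lazos and D.~Po\c{c}as. On the complexity of equilibrium computation in first-price auctions. {\em SIAM Journal on Computing}, 52(1):80--131, 2023.

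\bibitem{GS01} I.~Gale and M.~Stegeman. Sequential auctions of endogenously valued objects. {\em Games and Economic Behavior}, 36(1):74--103, 2001.

\bibitem{GHT26} P.~W.~Goldberg, A.~Hollender and G.~Tyrovolas. Equilibria of round-robin: computational hardness and fairness for few subadditive agents. arXiv:2609.18309, 2026.

\bibitem{NPV19} V.~V.~Narayan, E.~Prebet and A.~Vetta. The declining price anomaly is not universal in multi-buyer sequential auctions (but almost is). arXiv:1905.00853, 2019.

\bibitem{PST12} R.~Paes Leme, V.~Syrgkanis and \'E.~Tardos. Sequential auctions and externalities. In {\em Proceedings of SODA}, 2012. arXiv:1108.2452.

\bibitem{PST12b} R.~Paes Leme, V.~Syrgkanis and \'E.~Tardos. The curse of simultaneity. In {\em Proceedings of ITCS}, 2012.

\bibitem{Rod09} G.~E.~Rodriguez. Sequential auctions with multi-unit demands. {\em The B.E. Journal of Theoretical Economics}, 9(1), 2009.

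\bibitem{SM73} L.~J.~Stockmeyer and A.~R.~Meyer. Word problems requiring exponential time. In {\em Proceedings of STOC}, 1973.

\end{thebibliography}

\end{document}
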